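\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assu}{Assumption}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathcal E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\BS}{\mathbb S^{d-1}}
\newcommand{\FF}{\mathcal F}
\newcommand{\tO}{\widetilde O}
\newcommand{\gs}{\nabla_{\mathbb S}}
\newcommand{\Cov}{\operatorname{Cov}_N}
\newcommand{\galg}{\gamma_{\rm alg}}

\title{Consensus-Based Optimization on the Sphere: High-Dimensional Limit and Convergence to Solutions of Random Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the Kuramoto-Vicsek consensus-based optimization scheme of Fornasier, Huang, Pareschi and S\"unnen when the number of particles is much smaller than the dimension $d$. The scheme is run with uniform initialization, a fixed time step and geometric cooling of the noise. Up to logarithms, it uses $\sqrt d$ particles and $\sqrt d$ iterations. For every cost function with dimension-free smoothness we identify the limit $d\to\infty$. The consensus point travels from the center of the ball towards the sphere with an explicit radius, and its direction follows a low-temperature Langevin diffusion on a Gaussian smoothing of the cost.

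We then prove global convergence for systems of $\gamma d$ random polynomial equations on the sphere. From $d\,\mathrm{polylog}\,d$ values of the total squared residual, the scheme brings all particles within any prescribed distance of an exact solution. This holds for every $\gamma$ below the threshold at which the message passing and Hessian descent algorithms of Montanari and Subag stop finding approximate solutions.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Derivative-free optimization in high dimension}

Many problems in signal processing and learning ask for a unit vector that fits a large number of nonlinear equations. The corresponding least squares costs are nonconvex. The algorithms with the best guarantees use gradients, Hessians and the statistics of the data. A metaheuristic sees only values of the cost, and the same code is used for every problem. We ask whether such a method can provably match the specialized algorithms at a cost that grows moderately with the dimension.

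\subsection{Consensus-based optimization}

In consensus-based optimization (CBO) \cite{PTTM,CCTT}, particles drift towards a Gibbs-weighted average of their positions, under a noise proportional to their distance from it. Global convergence is known for large classes of costs \cite{FKR}. There are also long-time results for variants of the method \cite{BDP,FHKM} and results on Riemannian manifolds \cite{HKP}. These theories approximate a system with infinitely many particles. In general the number of particles they require is at least exponential in the dimension. Polynomial bounds have been obtained for separable costs and anisotropic noise \cite{BRV}; see also \cite{FR}.

\subsection{Consensus-based optimization on the sphere}

Fornasier, Huang, Pareschi and S\"unnen \cite{FHPS} proposed the following scheme, called KV-CBO, for minimizing $\EE:\BS\to\RR$. We normalize the drift parameter to one, write $h=\Delta t\in(0,1]$, and set $P(v)=I-vv^T/|v|^2$. The particles $V_0^1,\dots,V_0^N$ are independent and uniform on $\BS$, and
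\begin{equation}\label{scheme}
\begin{aligned}
\tilde V^i_{n+1}&=V_n^i+hP(V_n^i)m_n+\sigma_n|V_n^i-m_n|P(V_n^i)\Delta B_n^i-h\frac{\sigma_n^2}{2}|V_n^i-m_n|^2(d-1)V_n^i,\\
V^i_{n+1}&=\tilde V^i_{n+1}/|\tilde V^i_{n+1}|.
\end{aligned}
\end{equation}
The vectors $\Delta B_n^i\sim N(0,hI)$ are independent, and the consensus point is
\[
m_n=\sum_{i=1}^Nw_n^iV_n^i,\qquad w_n^i=\frac{e^{-\alpha\EE(V_n^i)}}{\sum_je^{-\alpha\EE(V_n^j)}}.
\]
We use the geometric cooling and the stopping rule suggested in \cite[Section 2.2]{FHPS}. Given a positive integer $K$, an exponent $\Gamma$ and a tolerance $\varepsilon$, we take
\begin{equation}\label{param}
T=\big\lceil\sqrt d\,(\log d)^\Gamma\big\rceil,\qquad N=KT,\qquad \alpha=\frac{K^2d}{T},\qquad \sigma_n^2=\frac{2e^{-n/T}}{d-1},
\end{equation}
and we stop at
\[
n_*=\min\Big\{n:\ \frac1N\sum_{i=1}^N|V_n^i-m_n|\le\varepsilon\Big\}.
\]

The convergence theorem of \cite{FHPS} requires a concentrated initial law, and its constants are exponential in $\alpha$. The experiments in \cite{FHPS} suggest much more: from uniform initialization and in high dimension, the scheme performs about as well as methods designed for the problem at hand. We prove a statement of this kind for a standard model of nonlinear equations.

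\subsection{Main result and sketch of its proof}

Fix a polynomial $\xi(q)=\sum_{p=0}^{\bar p}\xi_pq^p$ of degree $\bar p\ge2$ with nonnegative coefficients. Let $G_a^{(p)}\in(\RR^d)^{\otimes p}$ have independent standard Gaussian entries, independent of the scheme. Define $F:\RR^d\to\RR^M$ and the cost by
\begin{equation}\label{model}
F_a(x)=\frac1{\sqrt d}\sum_{p=0}^{\bar p}\sqrt{\xi_p}\,\langle G_a^{(p)},x^{\otimes p}\rangle,\qquad \EE(v)=\frac12|F(v)|^2 .
\end{equation}
Thus $\Ex F_a(x)F_a(x')=\xi(x\cdot x')/d$. We let $d\to\infty$ with $M/d\to\gamma\in(0,1)$.

The result involves a deterministic curve $r_\gamma:[0,1]\to[0,\infty)$. With the convention $\sup\emptyset=0$, set
\begin{gather*}
q_1=\sup\Big\{q\in(0,1]:\ \frac{q\xi''(q)}{\xi'(q)}+\frac{q\xi'(q)}{\xi(q)}<1\Big\},\\
\mathsf m_{q,r}(\chi)=\frac1\chi+\xi''(q)\chi-\frac{\gamma\xi'(q)}{r+\xi'(q)\chi},\qquad \mu_*(q,r)=\inf_{\chi>0}\mathsf m_{q,r}(\chi).
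\end{gather*}
Both ratios in the definition of $q_1$ are nondecreasing in $q$. The curve is the continuous function with
\begin{equation}\label{curve}
r_\gamma(q)=\Big(\sqrt{\gamma\xi(q)}-\sqrt{q\xi'(q)}\Big)_+\ \ (q\le q_1),\qquad r_\gamma'(q)=-\frac12\mu_*(q,r_\gamma(q))\ \ (q>q_1),
\end{equation}
except that it stays at zero once it gets there. Let
\[
\galg=\sup\{\gamma\in(0,1):\ r_\gamma(1)=0\}.
\]
Up to normalization, $r_\gamma(1)$ is the residual reached by the two-phase algorithm of Montanari and Subag \cite{MS1}. That algorithm runs approximate message passing up to squared radius $q_1$ and Hessian descent afterwards.

\begin{theorem}\label{main}
There is a numerical constant $\Gamma$ with the following property. For every $\xi$ and $\gamma\in(0,1)$ there are $C,\varepsilon_0>0$ such that, for $h\in(0,1]$, $0<\varepsilon\le\varepsilon_0$ and every fixed $K\ge K_0(\xi,\gamma,h,\varepsilon)$, the scheme \eqref{scheme}--\eqref{param} applied to \eqref{model} satisfies the following with probability tending to one as $d\to\infty$.
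\begin{enumerate}
\item It stops at $n_*\le T$, after at most $2Kd(\log d)^{2\Gamma}$ evaluations of $\EE$.
\item $\max_i|F(V_{n_*}^i)|\le r_\gamma(1)+C\varepsilon$.
\item If $\gamma<\galg$, there is $v^*\in\BS$ with $F(v^*)=0$, hence a global minimizer of $\EE$, such that
\[
\max_{1\le i\le N}|V_{n_*}^i-v^*|\le C\varepsilon .
\]
\end{enumerate}
\end{theorem}

If $\xi_0=0$, then $\galg=1$, the largest value allowed by counting unknowns. If $\xi_1=0$, Lemma \ref{lem:nu} gives $\galg\ge J^2/(J^2+\xi_0)$ with $J=\int_0^1\sqrt{\xi''}$. For instance, $\galg\ge2/3$ for the quadratic equations $\langle v,G_av\rangle=y_a$ with independent standard Gaussian $G_a$ and $y_a$.

\begin{proof}[Sketch of the proof]
The consensus point lies inside the ball. For a fixed time step, the projected scheme has a stable value of $|m_n|^2$, which increases from $0$ to $1$ as the noise is cooled. The particles stay close to a regular simplex around $m_n$, and their weights produce a drift along the gradient of a smoothed cost. This gives a Langevin limit for the direction of $m_n$ (Theorem \ref{thm:limit}). For large $K$, the diffusion is at an approximate local minimizer on most of the spheres it crosses (Theorem \ref{thm:track}). These two theorems hold for general costs.

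For \eqref{model}, a first moment bound shows that on a sphere of squared radius $q<q_1$ every approximate local minimizer has residual at most about $r_\gamma(q)$. For $q>q_1$, local minimality forces the Lagrange multiplier to be at least $\mu_*$, which yields the differential equation in \eqref{curve} as an inequality. Finally, a point $x$ of the ball whose residual is small compared with $1-|x|^2$ is close to an exact solution on the sphere.
\end{proof}

\subsection{Discussion}

The parameters \eqref{param} depend on the problem only through the requirement that $K$ be large. The scheme knows neither $\xi$ nor $q_1$, and it never sees an individual equation. The result cannot be read off the mean-field equation of \cite{FHPS}: for even $\EE$, as in the quadratic example, the uniform law has consensus point $0$ and is stationary.

The number of evaluations is optimal up to logarithms among methods that read $O(\log d)$ bits of each value. Indeed, given its internal randomness, a method that reads $b$ bits in total has at most $2^b$ possible outputs. A fixed unit vector satisfies $|F(v)|^2\le\gamma\xi(1)/2$ with probability exponentially small in $d$, so $b$ must be at least of order $d$. Our proof is unchanged if values are rounded to precision $1/d$, since the remainder in \eqref{energy} absorbs this error.

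The closest work on \eqref{model} is \cite{MS1}, whose algorithms produce points with small residual. The limits of Lipschitz algorithms for that task are studied in \cite{MS3}. Exact zeros of homogeneous systems are computed in \cite{MS2}. Part 3 of Theorem \ref{main} also shows that exact solutions exist for every $\xi$ and every $\gamma<\galg$.

Several ideas come from earlier work. The use of a spectral bound that is uniform over the ball, along a path moving outwards, is due to Subag \cite{Sub}, and was applied to \eqref{model} in \cite{MS1}. Proposition \ref{prop:exact} adapts the second order descent of \cite{MS2}. Sellke \cite{Sel} showed that low-temperature Langevin dynamics can stall only at approximate local optima; our argument for Theorem \ref{thm:track} also draws on \cite{Jin}. Huang and Sellke \cite{HS} controlled approximate critical points of spin glasses by Kac-Rice bounds, and Proposition \ref{prop:benign} is in that spirit. Links between CBO, gradient methods and evolution strategies appear in \cite{RKGF,RBW,FHKM}. Gradients of Gaussian smoothings \cite{NS} and graduated optimization \cite{BZ} are classical. Our contribution is to prove that the unmodified scheme carries out this whole procedure, with $N\ll d$, and to supply the two landscape results needed to reach exact solutions up to $\galg$.

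The result is asymptotic in $d$, and we do not compute $\Gamma$ or $K_0$. The value of $\alpha$ is much smaller than in the high-dimensional experiments of \cite{FHPS}. For $\gamma\ge\galg$ we do not claim global optimality.

\subsection{Organization of the paper}

Section \ref{sec:scheme} describes one step of the scheme and its stable radius. Section \ref{sec:guar} proves the high-dimensional limit and Theorem \ref{main}. The auxiliary lemmas are proved in Section \ref{sec:aux}.

Throughout, $C$ and $\kappa$ denote large and small positive constants that do not depend on $d$. We write $\gs$ and $\gs^2$ for the Riemannian gradient and Hessian on $\BS$.

\section{The Numerical Scheme in High Dimension}\label{sec:scheme}

\subsection{One step of the scheme}

Put
\[
c_n=\frac{(d-1)\sigma_n^2}{2}=e^{-n/T},\qquad z_n^i=\frac{\Delta B_n^i}{\sqrt{h(d-1)}}\sim N\Big(0,\frac I{d-1}\Big).
\]
Consider a particle $v$, a consensus point $m$, a noise vector $z$ and a noise level $c$. Write $\hat q=|m|^2$, $p=v\cdot m$ and $\mathsf e=(v\cdot z,\ m\cdot z,\ |z|^2-1)$. The step \eqref{scheme} sends $v$ to $(av+hm+sz)/\Theta$, where
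\begin{gather*}
s=\sqrt{2hc(1+\hat q-2p)},\qquad a=1-hp-\frac{s^2}2-s\mathsf e_1,\\
\Theta^2=a^2+2ahp+h^2\hat q+s^2(1+\mathsf e_3)+2as\mathsf e_1+2hs\mathsf e_2 .
\end{gather*}
The three coefficients, and the inner product of the new particle with $m$, are
\[
\Psi(c,\hat q,p,\mathsf e)=\frac{(a,h,s)}\Theta,\qquad \Phi(c,\hat q,p,\mathsf e)=\frac{ap+h\hat q+s\mathsf e_2}\Theta .
\]
For $q\in[0,1)$ and $c\in[1/2,1]$, these functions are smooth near $(c,q,q,0)$. Their reference values are denoted by
\[
(A,B,S)=\Psi(c,q,q,0),\qquad \rho=A+B .
\]

\subsection{Cooling and the radius of the consensus point}

We shall see that, to leading order, one step replaces $q=|m|^2$ by $\rho^2q$. The stable fixed point of this map is
\[
Q(c)=\Big(1+\frac1h-\frac1{2(1-c)}\Big)_+,\qquad 1-\frac h2\le c\le1,\qquad Q(1)=0 .
\]
The function $Q$ is Lipschitz. It increases from $0$ to $1$ as $c$ decreases from $c_+=1-\frac h{2(1+h)}$ to $1-\frac h2$. This interval shrinks to a point as $h\to0$, so the stable radius is an effect of the time discretization.

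\begin{lemma}\label{lem:step}
Fix $q_{\max}<1$. For $0\le q\le q_{\max}$ and $1-h/2\le c\le1$, with $Q=Q(c)$:
\begin{enumerate}
\item $0\le A\le1-\kappa$, $B\ge\kappa$ and $S\ge\kappa$.
\item The number $\rho^2q$ lies between $q$ and $Q$. If $q\ge Q$, then $\rho^2-1\le-\kappa(q-Q)$. If $q<Q$, then $\kappa(Q-q)\le\rho^2-1\le C(Q-q)$.
\item If $q=Q>0$, then $\rho=1$, $B=\frac{2h}{2c+h}$ and $S^2=(1-q)(1-A^2)=\frac{8hc(1-q)}{(2c+h)^2}$.
\item If $|q-Q|\le\kappa$, then $|\rho\,\partial_p\Phi(c,q,q,0)|\le1-\kappa$.
\end{enumerate}
\end{lemma}

\section{Global optimization guarantees}\label{sec:guar}

\subsection{Main results for general costs}

\begin{assu}\label{assu}
The cost is the restriction to $\BS$ of a function $\EE\in C^3(\RR^d)$. Its derivatives of order $1,2,3$ have operator norm at most $C_\EE$, where $C_\EE$ does not depend on $d$.
\end{assu}

All statements under this assumption are uniform over such costs. In this subsection and the next two, the scheme is run without stopping. With $z\sim N(0,I/(d-1))$, define
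\[
\EE_q(x)=\Ex\,\EE\big(x+\sqrt{1-q}\,z\big),\qquad f_q(u)=\EE_q(\sqrt q\,u),\quad u\in\BS .
\]
Let $q(t)=Q(e^{-t})$. Fix $0<q_-<q_+<1$, and define $0<t_-<t_+<1$ by $q(t_\pm)=q_\pm$. On $[t_-,t_+]$, with $c=e^{-t}$ and $q=q(t)$, put
\[
\mathsf a(t)=\frac{2h(1-q)}{(2c+h)q},\qquad \mathsf s(t)=\frac{\sqrt{8hc(1-q)}}{(2c+h)\sqrt q}.
\]
The functions $\mathsf a$, $\mathsf s$ and $\dot q$ are smooth and positive on this interval. Let $\sqrt{d-1}\,W$ be a standard Brownian motion in $\RR^d$. The equation
\begin{equation}\label{sde}
dU_t=-K^2\mathsf a\,\gs f_{q(t)}(U_t)\,dt+\frac{\mathsf s}{\sqrt K}P(U_t)\,dW_t-\frac{\mathsf s^2}{2K}U_t\,dt,\qquad t\in[t_-,t_+],
\end{equation}
defines a Langevin diffusion on $\BS$.

\begin{theorem}\label{thm:limit}
There is a numerical constant $\Gamma$ such that, under Assumption \ref{assu} and for every fixed $K$, the scheme \eqref{scheme}--\eqref{param} can be coupled with a solution of \eqref{sde} so that
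\begin{gather*}
\max_{0\le n\le t_+T}\max_i\Big(\big||m_n|^2-q(\tfrac nT)\big|+\big||V_n^i-m_n|^2-1+q(\tfrac nT)\big|\Big)\to0,\\
\max_{t_-T\le n\le t_+T}\max_i\Big(\big|m_n-\sqrt{q(\tfrac nT)}\,U_{n/T}\big|+\big|\EE(V_n^i)-f_{q(n/T)}(U_{n/T})\big|\Big)\to0
\end{gather*}
in probability as $d\to\infty$.
\end{theorem}

\begin{definition}
A point $u\in\BS$ is a $\theta$-local minimizer of $f$ if $|\gs f(u)|\le\theta$ and $\gs^2f(u)$ has at most $\theta d$ eigenvalues below $-\theta$.
\end{definition}

\begin{theorem}\label{thm:track}
Let Assumption \ref{assu} hold, let $U$ solve \eqref{sde}, and write $u(q(t))=U_t$. For every $\theta>0$ and every fixed $K\ge K_0(\theta,h,q_\pm,C_\EE)$, with probability tending to one:
\begin{enumerate}
\item $u(q)$ is a $\theta$-local minimizer of $f_q$ for all $q\in[q_-,q_+]$ outside a set of measure at most $\theta$;
\item for all $q_-\le q<q'\le q_+$,
\[
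f_{q'}(u(q'))-f_q(u(q))\le\int_q^{q'}(\partial_sf_s)(u(s))\,ds+\theta .
\]
\end{enumerate}
\end{theorem}

\subsection{Auxiliary lemmas}

We use the scales
\[
\ell=\log d,\qquad L=\lceil\ell^2\rceil,\qquad \delta=d^{-1/2},\qquad \omega=\ell^{-\Gamma},\qquad \delta_1=\omega^{3/4}\delta .
\]
For fixed $K$ we have $N^{-1}\asymp T^{-1}\asymp\omega\delta$ and $\alpha\delta\asymp\omega$. We write $a=\tO(b)$ if $|a|\le\ell^jb$ for all large $d$, where $j$ is a numerical constant that does not depend on $\Gamma$. Only finitely many exponents $j$ occur below. We fix $\Gamma$ so large that $\ell^j\omega^{1/8}\to0$ for all of them. An event has \emph{overwhelming probability} if the probability of its complement decays faster than any power of $d$.

A bar denotes an unweighted average over the particles. Set
\[
X_n=\bar V_n,\qquad Y_n^i=V_n^i-X_n,\qquad D_n=m_n-X_n=\frac1N\sum_i(Nw_n^i-1)Y_n^i,
\]
\[
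q_n=|X_n|^2,\qquad q_n^*=q(n/T),\qquad b_n^i=Y_n^i\cdot X_n,\qquad n_0=\lfloor t_-T\rfloor .
\]
The sequence $q_n$ is used only in the analysis of the particles, where the constant $q_1$ of \eqref{curve} plays no role. Let $A_n,B_n,S_n,\rho_n$ be the reference values at $(q_n,c_n)$. Let $\FF_n$ be the $\sigma$-field of the randomness drawn before $z_n$, so that $V_n$ is $\FF_n$-measurable.

The first lemma describes the shape of the swarm.

\begin{lemma}\label{lem:shape}
With overwhelming probability, for all $0\le n\le t_+T$ and $i\ne j$,
\begin{gather}
|q_n-q_n^*|\le\omega^{1/8},\label{H1}\\
|b_n^i|\le\ell^2\delta,\qquad |Y_n^i\cdot Y_n^j|\le\ell^3\delta,\label{H2}\\
|Nw_n^i-1|\le\omega^{3/4}.\label{H3}
\end{gather}
Moreover $|D_n|=\tO(\omega^{1/4}N^{-1/2})$, $V_n^i\cdot D_n=\tO(\delta_1)$, and
\begin{equation}\label{mean}
X_{n+1}=\bar\rho_nX_n+B_nD_n+S_n\bar z_n+\tO(\delta^{3/2})
\end{equation}
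with a scalar $\bar\rho_n=\rho_n+\tO(\delta)$. For $n\ge n_0-L$ one has $q_n-q_n^*=\tO(\delta)$.
\end{lemma}

The vector $D_n$ lies in the span of $N\ll d$ random directions, and we do not approximate it by a gradient in norm. The next lemma does so in any one tangential direction chosen $L$ steps in advance.

\begin{lemma}\label{lem:drift}
Let $n_0\le n\le t_+T$ and $x=X_{n-L}$. Let $g$ be $\FF_{n-L}$-measurable, with $|g|\le1$ and $g\cdot x=0$. With overwhelming probability, uniformly in the choice of $n$ and $g$,
\[
g\cdot D_n=-\frac{K^2}T(1-q_n^*)\,g\cdot\nabla\EE_{q_n^*}(x)+\tO(\omega^{3/4}/T),
\]
and $\EE(V_n^i)=\EE_{q_n^*}(x)+\tO(N^{-1/2})$ for all $i$.
\end{lemma}

\subsection{Proof of the high-dimensional asymptotic results}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
By Lemma \ref{lem:shape}, both $|m_n|^2$ and $V_n^i\cdot m_n$ equal $q_n+\tO(\delta)$. The first limit then follows from \eqref{H1}.

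For $n\ge n_0$, put $u_n=X_n/|X_n|$ and $\mathsf b_n=2h/((2c_n+h)\sqrt{q_n^*})$. Write $\mathsf a_n=\mathsf a(n/T)$ and $\mathsf s_n=\mathsf s(n/T)$. Since $q_n-q_n^*=\tO(\delta)$, equation \eqref{mean} and Lemma \ref{lem:step}(3) give
\[
u_{n+1}=\frac{u_n+\zeta_n}{|u_n+\zeta_n|},\qquad \zeta_n=\mathsf b_nD_n+\mathsf s_n\bar z_n+\tO(\delta^{3/2}).
\]
With overwhelming probability, $u_n\cdot\bar z_n=\tO(\delta^{3/2})$ and $N|\bar z_n|^2=1+\tO(\delta)$. Hence $u_n\cdot\zeta_n=\tO(\delta)$ and $|\zeta_n|^2=\mathsf s_n^2/N+\tO(\omega^{1/4}/N)$. Expanding the normalization,
\begin{equation}\label{urec}
u_{n+1}=u_n+\mathsf b_nP(u_n)D_n+\mathsf s_n\bar z_n-\frac{\mathsf s_n^2}{2N}u_n+\tO(\omega^{1/4}/T).
\end{equation}

With $x=X_{n-L}$ and the convention $P(0)=I$, define
\[
\Delta_n=P(x)\Big(D_n+\frac{K^2}T(1-q_n^*)\nabla\EE_{q_n^*}(x)\Big).
\]
This vector is $\FF_n$-measurable and always bounded by $C$. By Lemma \ref{lem:shape}, $\Ex|\Delta_n|^2=\tO(\omega^{1/2}/T)$. Apply Lemma \ref{lem:drift} with $g$ the direction of $\Ex[\Delta_n|\FF_{n-L}]$. This gives
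\[
\Ex\big|\Ex[\Delta_n|\FF_{n-L}]\big|=\Ex[g\cdot\Delta_n]=\tO(\omega^{3/4}/T).
\]
The vectors $\Delta_n-\Ex[\Delta_n|\FF_{n-L}]$ are martingale differences along each residue class modulo $L$. By Doob's inequality,
\begin{equation}\label{doob}
\Ex\max_n\Big|\sum_{k=n_0}^n\mathsf b_k\Delta_k\Big|\le\tO(\omega^{3/4})+L\,\tO(\omega^{1/4})\to0 .
\end{equation}
By \eqref{mean}, $|x-\sqrt{q_n^*}\,u_n|=\tO(N^{-1/2})$. Since $\gs f_q(u)=\sqrt q\,P(u)\nabla\EE_q(\sqrt q\,u)$, we obtain
\begin{equation}\label{PD}
\mathsf b_nP(u_n)D_n=-\frac{K^2}T\mathsf a_n\gs f_{q_n^*}(u_n)+\mathsf b_n\Delta_n+\tO(\omega^{1/4}/T).
\end{equation}

Choose $W$ with $W_{(n+1)/T}-W_{n/T}=\sqrt K\,\bar z_n$, interpolating by independent Brownian bridges. Start \eqref{sde} from $U_{t_-}=u_{n_0}$. By \eqref{urec}--\eqref{PD}, the sequence $u_n$ satisfies the Euler recursion for \eqref{sde}, with $dW$ in place of $P(U)dW$, up to errors whose partial sums tend to zero uniformly in probability.

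The same is true of $U_{n/T}$. Indeed, $\int\mathsf s\,U(U\cdot dW)$ has second moment $O(1/d)$, and the increments of $U$ over a time $1/T$ have second moment $O(1/T)$. The drift is Lipschitz in $(t,u)$ with a constant independent of $d$. Gronwall's inequality therefore gives $\max_n|u_n-U_{n/T}|\to0$ in probability. Together with the last assertion of Lemma \ref{lem:drift}, this proves the second limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:track}]
Here constants do not depend on $K$, and $o(1)$ tends to zero in probability as $d\to\infty$ with $K$ fixed. Put $G_t=\gs f_{q(t)}(U_t)$.

The last two terms of \eqref{sde} have generator $\frac{\mathsf s^2}{2K(d-1)}\Delta_{\BS}$, and $|\Delta_{\BS}f_q|\le Cd$. The martingale part of $f_{q(t)}(U_t)$ has quadratic variation $O(1/d)$. By It\^o's formula, uniformly in $t<t'$,
\[
f_{q(t')}(U_{t'})-f_{q(t)}(U_t)=\int_t^{t'}\big(\dot q\,\partial_qf_q(U_r)-K^2\mathsf a|G_r|^2\big)dr+O(1/K)+o(1).
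\]
This proves part 2. It also shows that, with probability tending to one,
\begin{equation}\label{diss}
\int_{t_-}^{t_+}|G_t|^2dt\le CK^{-2}.
\end{equation}
In particular, $|G_t|>\theta$ only on a set of measure $C/(K\theta)^2$.

Let $w=K^{-2}\log^2K$ and fix $t\le t_+-w$. Let $H=\gs^2f_{q(t)}(U_t)$, extended by $HU_t=0$. Let $\Pi$ be the projector onto its eigenspaces with eigenvalue below $-\theta$. For $r\in[t,t+w]$, set
\[
y_r=\Pi G_t+\Pi H(U_r-U_t),\qquad E_r=\Pi\exp\Big(K^2H\int_t^r\mathsf a\Big),\qquad \varrho_t=\sup_{t\le r\le t+w}|U_r-U_t| .
\]
Then $\|E_r\|\le e^{-\kappa\theta K^2(r-t)}$. Taylor's formula and the identity $U_t\cdot(U_r-U_t)=-|U_r-U_t|^2/2$ give $|\Pi G_r-y_r|\le C(\varrho_t^2+w)$. Moreover,
\[
d(E_ry_r)=K^2\mathsf a\,E_rH(y_r-\Pi G_r)\,dr-\frac{\mathsf s^2}{2K}E_rHU_r\,dr+\frac{\mathsf s}{\sqrt K}E_rHP(U_r)\,dW_r .
\]
Let $\mathcal G_t=K^{-1/2}\int_t^{t+w}\mathsf s\,E_rH\,dW_r$. Integrating, we get
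\begin{equation}\label{escape}
|y_t+\mathcal G_t|\le Ce^{-\kappa\theta\log^2K}+C_\theta(\varrho_t^2+w)+o(1).
\end{equation}

Given the past at time $t$, the vector $\mathcal G_t$ is centered Gaussian. Restricting the integral to $r\le t+K^{-2}$ shows that its covariance is at least $\kappa_\theta K^{-3}d^{-1}\Pi$. Suppose that $\operatorname{rank}\Pi>\theta d$. By Anderson's inequality, the left side of \eqref{escape} is then at least $\kappa_\theta K^{-3/2}$, except with probability tending to zero. For large $K$ this forces $\varrho_t\ge\kappa_\theta K^{-3/4}$.

On the other hand, It\^o's formula gives $|\int_t^r\mathsf sP(U)dW|^2=\int_t^r\mathsf s^2+o(1)$ uniformly in $r$. Hence
\[
\varrho_t\le CK^2\int_t^{t+w}|G_r|\,dr+C\sqrt{w/K}+o(1).
\]
So for large $K$, outside an event whose probability tends to zero uniformly in $t$,
\[
\operatorname{rank}\Pi>\theta d\quad\Longrightarrow\quad K^2\int_t^{t+w}|G_r|\,dr\ge\kappa_\theta K^{-3/4}.
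\]
By \eqref{diss}, the integral over $t$ of $K^2\int_t^{t+w}|G_r|dr$ is at most $CK^{-1}\log^2K$. By Fubini's theorem, the set of times with $\operatorname{rank}\Pi>\theta d$ has measure at most $C_\theta K^{-1/4}\log^2K+w+o(1)$. Since $\dot q\le C$, part 1 follows.
\end{proof}

\subsection{The landscape of a random polynomial system}

We now turn to \eqref{model}. For $q=|x|^2>0$, a unit vector $y\in\RR^M$ and $r>0$, define
\[
\mathsf M(x,y,r)=\Big(\sum_ay_a\nabla^2F_a(x)+\frac1rDF(x)^TDF(x)\Big)\Big|_{x^\perp}.
\]
Put $R(x)=|F(x)|$ and, when $R(x)>0$, $\mu(x)=-x\cdot\nabla R(x)/q$. At $x=\sqrt q\,u$, direct differentiation gives
\begin{equation}\label{hess}
\gs^2\big[\EE(\sqrt q\,\cdot)\big](u)=qR\,\big(\mathsf M(x,F/R,R)+\mu I\big),\qquad \partial_q\big[\EE(\sqrt q\,u)\big]=-\frac{R\mu}2 .
\end{equation}
Let $\nu_{q,r}$ be the law with $R$-transform $w\mapsto\xi''(q)w+\gamma\xi'(q)/(r-\xi'(q)w)$. It is the free convolution of a semicircle law and a Marchenko-Pastur law.

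\begin{lemma}\label{lem:nu}
Let $q\in(0,1]$ and $r>0$.
\begin{enumerate}
\item The left edge of the support of $\nu_{q,r}$ is $-\mu_*(q,r)$. The function $\mu_*$ is continuous and nondecreasing in $r$, and $2\sqrt{(1-\gamma)\xi''(q)}\le\mu_*\le2\sqrt{\xi''(q)}$.
\item If $\mathsf m_{q,r}'(\chi)<0$ and $\mu>\mu_*(q,r)$, then
\[
\int\log(\lambda+\mu)\,d\nu_{q,r}(\lambda)\le\mu\chi-1-\log\chi-\frac{\xi''(q)\chi^2}2+\gamma\log\Big(1+\frac{\xi'(q)\chi}r\Big).
\]
\item If $\gamma<\galg$, then $r_\gamma$ vanishes at some $q<1$.
\end{enumerate}
\end{lemma}

The monotonicity in part 1 shows that \eqref{curve} has a unique solution. To define $f_q$, we multiply $\frac12|F|^2$ by a fixed smooth radial cutoff, equal to one for $|x|\le3$ and to zero for $|x|\ge4$.

\begin{lemma}\label{lem:land}
Fix $0<q_-<q_+<1$ and $0<r_-<r_+$.
\begin{enumerate}
\item With probability tending to one, $\|D^jF(x)\|\le C(1+|x|)^{\bar p}$ for all $x$ and $0\le j\le3$. In that case Assumption \ref{assu} holds, with $C_\EE$ depending only on $\xi$.
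\item The function $f_q(u)-\EE(\sqrt q\,u)-\frac\gamma2(\xi(1)-\xi(q))$ tends to zero in probability, uniformly on $[q_-,q_+]\times\BS$. So do its derivatives $\partial_q$, $\gs$ and $\gs^2$, the last in operator norm.
\item The $1$-Wasserstein distance between the spectral distribution of $\mathsf M(x,y,r)$ and $\nu_{q,r}$ tends to zero in probability, uniformly over $q=|x|^2\in[q_-,1]$, $|y|=1$ and $r\in[r_-,r_+]$. The same holds for $DF(x)P(x)DF(x)^T$ and the Marchenko-Pastur law with edges $\xi'(q)(1\pm\sqrt\gamma)^2$.
\end{enumerate}
\end{lemma}

For $\iota>0$, the mass of $\nu_{q,r}$ within distance $\iota/4$ of its left edge is bounded below on compact sets of parameters. By Lemma \ref{lem:land}(3), with probability tending to one, every matrix $\mathsf M(x,y,r)$ as above has at least $\kappa_\iota d$ eigenvalues below $-\mu_*(q,r)+\iota/2$. By \eqref{hess}, for $\theta$ small enough and $x=\sqrt q\,u$,
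\begin{equation}\label{edge}
u\text{ is a $\theta$-local minimizer of }\EE(\sqrt q\,\cdot)\text{ and }R(x)\ge r_-\quad\Longrightarrow\quad\mu(x)\ge\mu_*(q,R(x))-\iota .
\end{equation}

On the inner spheres we need a stronger statement.

\begin{proposition}\label{prop:benign}
Let $0<q<q_1$ and $\varepsilon_1>0$. There is $\theta>0$ such that, with probability tending to one, every $\theta$-local minimizer $u$ of $\EE(\sqrt q\,\cdot)$ satisfies $R(\sqrt q\,u)\le r_\gamma(q)+\varepsilon_1$.
\end{proposition}

\begin{proof}
Replacing $\xi$ by $\xi(q\,\cdot)$, we work on the unit sphere. Write $\xi,\xi',\xi''$ for the values at $1$, so that $\xi''/\xi'+\xi'/\xi<1$. Put
\[
r_0=(\sqrt{\gamma\xi}-\sqrt{\xi'})_++\varepsilon_1/2,\qquad \chi=(\xi')^{-1/2}.
\]
For $r\ge r_0$ we have $(r+\sqrt{\xi'})^2>\gamma\xi$, and therefore
\[
\chi^2\mathsf m_{1,r}'(\chi)=-1+\frac{\xi''}{\xi'}+\frac{\gamma\xi'}{(r+\sqrt{\xi'})^2}<0 .
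\]
So Lemma \ref{lem:nu}(2) applies. Denote its right side by $\Lambda(r,\mu)$. Let $r_+$ bound $R$ on the event of Lemma \ref{lem:land}(1), and let $G=\gs R$. For $s>0$, define
\[
\mathcal Z=\int_{\BS}\mathbf 1_{\{r_0\le R(u)\le r_+\}}\,e^{d\Lambda(R(u),\mu(u))}\Big(\frac d{2\pi s^2}\Big)^{\frac{d-1}2}e^{-\frac{d|G(u)|^2}{2s^2}}\,du,
\]
where $du$ is surface measure. We show that $\Ex\mathcal Z$ is exponentially small, while a single bad minimizer makes $\mathcal Z$ much larger.

\emph{Expectation.} Given $F(u)$, the variables $G(u)$ and $\mu(u)$ are independent, with
\[
G(u)\sim N\Big(0,\frac{\xi'}dI_{d-1}\Big),\qquad \mu(u)\sim N\Big(-\frac{R\xi'}\xi,\frac vd\Big),\qquad v=\xi'+\xi''-\frac{(\xi')^2}\xi .
\]
The Gaussian kernel in $\mathcal Z$ therefore has conditional mean at most $(d/(2\pi\xi'))^{(d-1)/2}$. Multiplied by the area of the sphere, this is $\exp(\frac d2(1-\log\xi')+o(d))$.

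Let $\mathcal I(t)=t-1-\log t$. Since $dR^2/\xi$ is chi-square with $M$ degrees of freedom, the density of $R$ on $[r_0,r_+]$ is $\exp(-\frac{\gamma d}2\mathcal I(\frac{r^2}{\gamma\xi})+o(d))$. The total exponent at $R=r$, divided by $d$, is thus at most $o(1)$ plus
\begin{align*}
&\frac{1-\log\xi'}2-\frac\gamma2\mathcal I\Big(\frac{r^2}{\gamma\xi}\Big)-\frac{\chi r\xi'}\xi+\frac{v\chi^2}2-1-\log\chi-\frac{\xi''\chi^2}2+\gamma\log\Big(1+\frac{\xi'\chi}r\Big)\\
&\qquad=-\frac\gamma2\,\mathcal I\Big(\frac{(r+\sqrt{\xi'})^2}{\gamma\xi}\Big).
\end{align*}
This is negative and bounded away from zero for $r\ge r_0$. Hence $\Ex\mathcal Z\le e^{-3\kappa_*d}$ for large $d$, where $\kappa_*>0$ does not depend on $s$.

\emph{Contribution of one minimizer.} Fix $\iota=\kappa_*/(4\chi)$ and work on the events given by Lemma \ref{lem:land} and \eqref{edge}. Suppose that $u_0$ is a $\theta$-local minimizer with $R(u_0)\ge r_0+\varepsilon_1/2$. Write $R,\mu,\Lambda$ for the values at $u_0$, and let $H=\gs^2R(u_0)$. This matrix differs from $\mathsf M(u_0,F/R,R)+\mu I$ by a bounded matrix of rank one.

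For small $\theta$, \eqref{edge} gives $\lambda+\mu\ge-\iota$ on the support of $\nu_{1,R}$. There we have $\sqrt{(\lambda+\mu)^2+\iota^2}\le\lambda+\mu+3\iota$. By Lemmas \ref{lem:land}(3) and \ref{lem:nu}(2),
\[
\frac1{2d}\log\det(H^2+\iota^2I)\le\Lambda+3\iota\chi+o(1)\le\Lambda+\kappa_* .
\]

Parametrize $u=\sqrt{1-|w|^2}\,u_0+w$ with $w\perp u_0$, so that $du\ge dw$. The first three derivatives of $R$ are bounded where $R\ge r_0$. Hence $|G(u)-Hw|\le C(\theta+|w|^2)$ for small $w$. Take $s$ small and $\theta\le s^2$. For $|w|\le2s/\iota$ we then have
\[
R(u)\ge r_0,\qquad |G(u)|^2\le w\cdot(H^2+\iota^2I)w+C_\iota s^3,\qquad \Lambda(R(u),\mu(u))\ge\Lambda-C_\iota s .
\]
By Markov's inequality, the centered Gaussian law with covariance $\frac{s^2}d(H^2+\iota^2I)^{-1}$ gives mass at least $1/2$ to this ball. Therefore
\[
\mathcal Z\ge\tfrac12e^{d(\Lambda-C_\iota s)}\det(H^2+\iota^2I)^{-1/2}\ge e^{-2\kappa_*d}
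\]
for $s$ small and $d$ large. By the bound on $\Ex\mathcal Z$, this has probability at most $e^{-\kappa_*d}$.
\end{proof}

The next proposition passes from small residuals to exact solutions. It uses the gap between the consensus point and the sphere.

\begin{proposition}\label{prop:exact}
There are $\kappa_1,C>0$, depending only on $\xi$ and $\gamma$, such that the following holds with probability tending to one. If $1/2\le|x|^2<1$ and $R(x)\le\kappa_1(1-|x|^2)$, then there is $v^*\in\BS$ with $F(v^*)=0$ and $|v^*-x|\le C\sqrt{1-|x|^2}$.
\end{proposition}

\begin{proof}
Let $\kappa_0=\frac14\sqrt{(1-\gamma)\xi''(1/2)}$. We claim that for every $x$ with $1/2\le|x|^2\le1$ and every unit $y$, there is a unit vector $w$ with
\begin{equation}\label{dir}
w\perp x,\qquad DF(x)w=0,\qquad y\cdot D^2F(x)[w,w]\le-2\kappa_0 .
\end{equation}
Fix a small $r>0$. Since $\mu_*\ge8\kappa_0$, the form $\mathsf M(x,y,r)$ is at most $-4\kappa_0$ on a subspace of dimension at least $\kappa_rd$. By Lemma \ref{lem:land}(3), all but $o(d)$ of the nonzero singular values of $DF(x)|_{x^\perp}$ exceed a constant that does not depend on $r$.

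Choose a unit vector $w'$ in the subspace, orthogonal to the right singular vectors of the exceptional singular values. Then $y\cdot D^2F[w',w']\le-4\kappa_0$ and $|DF\,w'|^2\le Cr$. Hence $w'$ is within $C\sqrt r$ of the kernel of $DF(x)|_{x^\perp}$. For $r$ small, its normalized projection on this kernel satisfies \eqref{dir}.

Use \eqref{dir} with $y=F(x)/R(x)$, or with any $y$ if $R(x)=0$. Taylor's formula gives, for $s$ below a constant,
\[
R(x+sw)^2\le R(x)^2-\kappa_0R(x)s^2+C_1s^4 .
\]
Put $\kappa_1=\kappa_0/4$, $g=1-|x|^2$ and $s^2=\tau g$, where $\tau$ is a small constant. Then $1-|x+sw|^2=(1-\tau)g$. The right side of the last display is convex in $R(x)\in[0,\kappa_1g]$. Its values at the endpoints are $C_1\tau^2g^2$ and $(\kappa_1^2(1-4\tau)+C_1\tau^2)g^2$. For $\tau$ small, both are at most $\kappa_1^2(1-\tau)^2g^2$.

Thus $x+sw$ satisfies the hypothesis again, and we can iterate. The step lengths $\sqrt{\tau g}\,(1-\tau)^{j/2}$ sum to at most $C\sqrt g$. The limit lies on $\BS$ and has zero residual.
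\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\varepsilon_0\le1/2$. Let $\bar q=1-\varepsilon^2$, $q_+=1-\varepsilon^2/2$ and $q_1'=\min\{q_1,\bar q\}$. We choose, in this order, a small $\varepsilon_1$, then $q_-$, then a small $\theta$, and then a large $K$. We condition on $F$ in the events of the previous subsection and apply Theorems \ref{thm:limit} and \ref{thm:track}. All statements below hold with probability tending to one.

Write $x(q)=\sqrt q\,u(q)$, $E(q)=\frac12R(x(q))^2$ and $e(q)=\frac12r_\gamma(q)^2$. Call $q$ \emph{good} if $u(q)$ is a $2\theta$-local minimizer of $\EE(\sqrt q\,\cdot)$. By Theorem \ref{thm:track} and Lemma \ref{lem:land}(2), the values that are not good have measure at most $\theta$, and
\begin{equation}\label{Eineq}
E(q')-E(q)\le\int_q^{q'}\frac{x(s)\cdot\nabla\EE(x(s))}{2s}\,ds+2\theta,\qquad q_-\le q<q'\le q_+ .
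\end{equation}

\emph{A starting point.} We first find $q_2\in[q_-,\bar q]$ with $E(q_2)\le e(q_2)+\varepsilon_1$. If $q_1=0$, we use $\frac12|F(0)|^2\to\gamma\xi_0/2=e(0)$ and take $q_2=q_-$ small.

If $q_1>0$, we take $q_-=(1-\varepsilon_1)q_1'$ and a good $q_2\in[q_-,q_-+2\theta]$. Then $u(q_2)$ is a $C\theta$-local minimizer of $\EE(\sqrt{q_-}\,\cdot)$. For small $\theta$, Proposition \ref{prop:benign} gives the required bound.

\emph{Comparison.} Let $q_3$ be the last point of $[q_2,\bar q]$ at which $E\le e+\varepsilon_1$. On $(q_3,\bar q]$ we have $R>r_\gamma$ and $R\ge\sqrt{2\varepsilon_1}$. Let $s$ in this interval be good and larger than $q_1$. By \eqref{hess}, \eqref{edge} with $\iota=\varepsilon_1$, and Lemma \ref{lem:nu}(1), the integrand in \eqref{Eineq} satisfies
\[
-\frac{R\mu}2\le-\frac{R\,\mu_*(s,R)}2+C\varepsilon_1\le e'(s)+C\varepsilon_1 .
\]
At the remaining values of $s$, both the integrand and $e'(s)$ are bounded in absolute value by $Cs^{-1/2}$. These values lie in a set of measure $\theta$ or in $[q_-,q_1']$. They contribute at most $C\theta q_-^{-1/2}+C\varepsilon_1$. For small $\theta$ we conclude that
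\[
E(\bar q)\le e(\bar q)+C\varepsilon_1,
\]
where $C$ depends only on $\xi$ and $\gamma$. We choose $\varepsilon_1$ so small that this implies
\begin{equation}\label{final}
R(x(\bar q))\le r_\gamma(1-\varepsilon^2)+\kappa_1\varepsilon^2 .
\end{equation}

\emph{Stopping.} By Theorem \ref{thm:limit}, the quantity in the stopping rule equals $\sqrt{1-q(n/T)}+o(1)$, uniformly for $n\le t_+T$. Hence $n_*/T$ converges to the time $\bar t<1$ at which $q(\bar t)=\bar q$. This proves part 1.

By \eqref{sde} and Doob's inequality, $\Ex\sup_{|t-\bar t|\le\tau}|U_t-U_{\bar t}|^2\le C_K\tau$ for small $\tau$, uniformly in $d$. So $|m_{n_*}-x(\bar q)|\to0$, and all particles are within $2\varepsilon$ of $x(\bar q)$. Part 2 follows from \eqref{final}, because $F$ is Lipschitz on the ball and $r_\gamma$ is Lipschitz on $[3/4,1]$.

If $\gamma<\galg$, Lemma \ref{lem:nu}(3) gives $r_\gamma(1-\varepsilon^2)=0$ for $\varepsilon_0$ small. By \eqref{final}, Proposition \ref{prop:exact} applies to $x(\bar q)$. This proves part 3.
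\end{proof}

\section{Auxiliary Results and Proofs}\label{sec:aux}

\subsection{Proofs of the lemmas on the particle system}

\begin{proof}[Proof of Lemma \ref{lem:step}]
At $(c,q,q,0)$ we have
\[
a=1-h+h(1-q)(1-c)\in[0,1],\qquad \Theta^2=q(a+h)^2+(1-q)(a^2+2hc)\in[a^2+h^2,4].
\]
This gives part 1. Next,
\[
\rho^2-1=\frac{2h(1-q)}{\Theta^2}\Big(a+\frac h2-c\Big),\qquad a+\frac h2-c=(1-c)\big(1+h(1-q)\big)-\frac h2 .
\]
For $c\le c_+$, the last expression equals $h(1-c)(Q-q)$. Then $\rho^2q-q$ is $Q-q$ times a factor in $[0,1/4]$. For $c>c_+$, we have $Q=0$, and the expression is at most its value $-h(1-c_+)q$ at $c_+$. Part 2 follows.

If $q=Q>0$, then $a=c-h/2$ and $\Theta=a+h=c+h/2\in[1,2]$. This gives part 3.

At such a point, differentiation in $p$ gives $\partial_pa=h(2c-1)$ and $\Theta\,\partial_p\Theta=(a+hq)\partial_pa-h\Theta$. Hence
\[
\partial_p\Phi=\frac{a+q\,\partial_pa-q\,\partial_p\Theta}\Theta=1-(1-q)B\big(1-qB(2c-1)\big)\in\Big[0,\,1-\frac{h(1-q)^2}2\Big].
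\]
If $q=Q=0$, then $\partial_p\Phi=A$ and $\rho\le1$. Part 4 follows by uniform continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shape}]
We use Lemma \ref{lem:step} with $q_{\max}=(1+q_+)/2$. Let $(A_n^i,B_n^i,S_n^i)$ and $\mathsf e_n^i$ be the values of $\Psi$ and $\mathsf e$ for particle $i$ at step $n$, so that
\begin{equation}\label{exactrec}
V_{n+1}^i=A_n^iV_n^i+B_n^im_n+S_n^iz_n^i .
\end{equation}
We realize $V_0^i$ as $z_{-1}^i/|z_{-1}^i|$ and regard this as step $-1$. At that step $V,X,Y,m,D,b$ and the coefficients $A,B$ are all zero, while $S_{-1}=1$ and $S_{-1}^i=|z_{-1}^i|^{-1}$. The $\sigma$-field $\FF_{-1}$ is trivial.

\medskip
\emph{Step 1: a good event.} By Gaussian tail bounds, with overwhelming probability, for all $-1\le n\le T$ and all $i,j$,
\begin{equation}\label{G1}
\begin{gathered}
|z_n^i\cdot z_n^j-\mathbf 1_{i=j}|,\quad |z_n^i\cdot V_n^j|,\quad \big|N|\bar z_n|^2-1\big|\ \le\ \ell\delta,\\
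|\bar z_n\cdot V_n^j|,\quad |\bar z_n\cdot z_n^j-N^{-1}|\ \le\ \ell\delta^{3/2}.
\end{gathered}
\end{equation}

For $0\le n\le T$, put $\hat n=\max\{n-L,-1\}$ and $x=X_{\hat n}$. For deterministic $(\beta,\psi)\in\RR\times\RR^{n-\hat n}$ in a ball of radius $C$, define
\[
Z^i=\sum_{k=\hat n}^{n-1}\psi_kz_k^i,\qquad y^i=\beta x+Z^i,\qquad G^i=\nabla\EE(y^i)-\Ex[\nabla\EE(y^i)|\FF_{\hat n}].
\]
We claim that, with overwhelming probability, the following hold for all $n$, $i$, $\hat n\le k<n$ and all $(\beta,\psi)$ simultaneously.
\begin{itemize}
\item[(a)] $\EE(y^i)$ and $z_k^i\cdot\nabla\EE(y^i)$ are within $\tO(\delta)$ of their conditional means given $\FF_{\hat n}$. These means do not depend on $i$.
\item[(b)] $v\cdot G^i=\tO(\delta)$ if $v$ is $x$, any $Y_{\hat n}^j$, any $z_k^j$ with $j\ne i$, or $N^{-1/2}\sum_{j\ne i}z_k^j$.
\end{itemize}
To see this, fix $(\beta,\psi)$ and condition on $\FF_{\hat n}$ and on the noises of the other particles. Then $\EE(y^i)$ and $v\cdot G^i$, for $|v|\le2$, are $C$-Lipschitz functions of $(z_k^i)_k$. So is $z_k^i\cdot\nabla\EE(y^i)$ after its first factor is projected on the ball of radius $2$. This projection changes nothing on \eqref{G1}, and it changes the mean by an exponentially small amount.

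By Gaussian concentration, a deviation $\ell^2\delta$ has probability at most $2e^{-\kappa\ell^4}$. A $d^{-2}$-net of the parameter ball has at most $e^{C\ell^3}$ points. On \eqref{G1}, all these quantities are $\tO(1)$-Lipschitz in $(\beta,\psi)$. A union bound proves the claim. In particular, we may later substitute random values of $(\beta,\psi)$.

The rest of the proof is a deterministic induction on this event. At $n=0$, \eqref{H1} and \eqref{H2} follow from \eqref{G1}. Steps 2--4 show that \eqref{H1}--\eqref{H3} up to time $n$ imply \eqref{H1} and \eqref{H2} at time $n+1$. Step 5 shows that \eqref{H1}--\eqref{H3} before time $n$ imply \eqref{H3} at time $n$, including $n=0$.

\medskip
\emph{Step 2: one step.} We omit the index $n$ and mark time $n+1$ by a prime. Let $|t_j|\le1$. By \eqref{H2} and \eqref{G1}, the vectors $\frac1N\sum_jt_jY^j$ and $\frac1N\sum_jt_jz^j$ have norm $\tO(\delta^{1/2})$. The first has inner product $\tO(\delta)$ with each of $X$, $Y^i$ and $z^i$. With \eqref{H3}, this gives
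\begin{equation}\label{Dbound}
|D|=\tO(\omega^{3/4}\delta^{1/2})=\tO(\omega^{1/4}N^{-1/2}),\qquad D\cdot X,\ \ D\cdot Y^i,\ \ D\cdot z^i=\tO(\delta_1).
\end{equation}
Hence $|m|^2=q+\tO(\delta_1)$ and $V^i\cdot m=q+b^i+\tO(\delta_1)$. Expanding $\Psi$ at $(c,q,q,0)$,
\begin{equation}\label{coef}
(A^i,B^i,S^i)=(A,B,S)+\partial_p\Psi\,b^i+\partial_{\mathsf e}\Psi\,\mathsf e^i+\tO(\delta_1)=(A,B,S)+O(\ell^2\delta).
\end{equation}
Put $\bar\rho=\frac1N\sum_i(A^i+B^i)$. Averaging \eqref{exactrec} gives
\[
X'=\bar\rho X+\bar BD+S\bar z+\frac1N\sum_i(A^i-A)Y^i+\frac1N\sum_i(S^i-S)z^i .
\]
The last two sums and $(\bar B-B)D$ are $\tO(\delta^{3/2})$. This proves \eqref{mean}. We also obtain
\begin{equation}\label{Yrec}
Y'^i=AY^i+S(z^i-\bar z)+O(\ell^2\delta).
\end{equation}
The relations \eqref{mean}, \eqref{Yrec} and an expansion of the form \eqref{coef} hold at step $-1$ as well.

\medskip
\emph{Step 3: propagation of \eqref{H2}.} By \eqref{Yrec} and \eqref{G1}, for $i\ne j$,
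\[
|Y'^i\cdot Y'^j|\le A^2\ell^3\delta+C\ell^2\delta\le\ell^3\delta .
\]
By \eqref{exactrec}, \eqref{G1} and \eqref{Dbound}, both $V'^i\cdot D$ and $V'^i\cdot\bar z$ are $\tO(\delta_1)$. So \eqref{mean} gives
\[
V'^i\cdot X'=\bar\rho\,\Phi(c,|m|^2,V^i\cdot m,\mathsf e^i)+\tO(\delta_1).
\]
We expand $\Phi$ and subtract the average over $i$. Since $\bar b=0$,
\begin{equation}\label{brec}
b'^i=\rho\,\partial_p\Phi\;b^i+\rho\,\partial_{\mathsf e}\Phi\cdot(\mathsf e^i-\bar{\mathsf e})+\tO(\delta_1).
\end{equation}
By Lemma \ref{lem:step}(4), $|b'^i|\le(1-\kappa)\ell^2\delta+C\ell\delta\le\ell^2\delta$.

\medskip
\emph{Step 4: propagation of \eqref{H1}.} For $0\le k\le n$, equation \eqref{mean} gives
\begin{equation}\label{qrec}
q_{k+1}=\rho_k^2q_k+\tO(\delta),\qquad q_{k+1}\ge(\rho_k^2-C\omega^{1/4})q_k+\frac\kappa N .
\end{equation}
For the second bound, use $|y+e|^2\ge(1-\omega^{1/4})|y|^2-\omega^{-1/4}|e|^2$ with $y=\bar\rho_kX_k+S_k\bar z_k$. Here $|y|^2\ge\bar\rho_k^2q_k+S_k^2/(2N)$ by \eqref{G1}, and $|e|^2=\tO(\omega^{1/2}/N)$ by \eqref{Dbound}.

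Write $\varpi=\omega^{1/8}$. The sequence $q_k^*$ is nondecreasing, with increments $O(1/T)$. We use Lemma \ref{lem:step}(2) repeatedly. If $q_n\le q_n^*+\varpi/2$, then $q_{n+1}\le q_n^*+\varpi/2+\tO(\delta)$. Otherwise $q_{n+1}\le q_n-\kappa\varpi^2+\tO(\delta)\le q_n$. In both cases $q_{n+1}\le q_{n+1}^*+\varpi$.

For the lower bound, let $j\le n$ be the last index with $q_j\ge q_j^*-\varpi/2$. It exists because $q_0^*=0$. Then $q_{j+1}\ge q_j^*-\varpi/2-\tO(\delta)$. For $j<k\le n$, \eqref{qrec} gives
\[
q_{k+1}\ge(1+\kappa\varpi)q_k+\kappa/N .
\]
Since $q_k\le1$, this forces $n-j\le C\ell/\varpi$. Therefore
\[
q_{n+1}\ge q_{j+1}\ge q_{n+1}^*-\varpi/2-\tO(\delta/\varpi)\ge q_{n+1}^*-\varpi .
\]

\medskip
\emph{Step 5: the weights.} Assume \eqref{H1}--\eqref{H3} before time $n$. Sums over $k$ run over $\hat n\le k<n$. Since $|A_l^i|\le1-\kappa$, iterating \eqref{exactrec} gives
\[
V_n^i=\sum_k(\beta_k^im_k+\psi_k^iz_k^i)+O(d^{-2}),\qquad (\beta_k^i,\psi_k^i)=(B_k^i,S_k^i)\prod_{k<l<n}A_l^i .
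\]
Let $\beta_k,\psi_k$ be the same products of reference values. Then $\sum_k(|\beta_k|+|\psi_k|)\le C$.

Call a family $(t^i)$ \emph{linear} if
\[
t^i=\sum_k(\mathsf c_kb_k^i+\mathsf c_k'\cdot\mathsf e_k^i)+\tO(\delta_1)
\]
with coefficients of size $\tO(1)$ that may be random but do not depend on $i$. A linear family is $\tO(\delta)$. By \eqref{coef}, the families $\beta_k^i-\beta_k$ and $\psi_k^i-\psi_k$ are linear.

By \eqref{H1} and Lemma \ref{lem:step}(2), $0\le\bar\rho_k\le1+1/L$. Iterating \eqref{mean} from $x=X_{\hat n}$, we get
\begin{equation}\label{mk}
m_k=\pi_kx+\Xi_k+\tO(\delta^{3/2}),\qquad 0\le\pi_k\le3 .
\end{equation}
Here $\Xi_k$ is a combination of the $D_l$ and $\bar z_l$, $\hat n\le l<n$, with bounded coefficients. In particular $|\Xi_k|=\tO(N^{-1/2})$. Put $\beta=\sum_k\beta_k\pi_k$ and $\Xi=\sum_k\beta_k\Xi_k$. With $y^i$ as in Step 1,
\begin{equation}\label{Vexp}
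V_n^i=y^i+\Xi+t^ix+\sum_kt_k^iz_k^i+\tO(\delta^{3/2}),
\end{equation}
where $(t^i)$ and each $(t_k^i)$ are linear.

The vector $\Xi$ is much longer than $\delta$, but it affects all energies in nearly the same way. Indeed, (b) gives
\[
\bar z_l\cdot G^i=\tO(\delta N^{-1/2})+O(1/N)=\tO(\delta_1).
\]
By (b) and \eqref{Yrec}, $Y_l^j\cdot G^i=\tO(\delta)$ for $j\ne i$, while $Y_l^i\cdot G^i=O(1)$. So \eqref{H3} gives $D_l\cdot G^i=\tO(\delta_1)$. Hence $\Xi\cdot G^i=\tO(\delta_1)$.

Now expand $\EE$ at $y^i$ using \eqref{Vexp}. The second order remainder is $\tO(1/N)=\tO(\delta_1)$. By (a) and (b), $x\cdot\nabla\EE(y^i)$ and $z_k^i\cdot\nabla\EE(y^i)$ are independent of $i$ up to $\tO(\delta)$. We obtain
\begin{equation}\label{energy}
\EE(V_n^i)=\EE(y^i)+\mathsf c+\sum_k(\mathsf c_kb_k^i+\mathsf c_k'\cdot\mathsf e_k^i)+\tO(\delta_1),
\end{equation}
with coefficients $\tO(1)$ that do not depend on $i$. By (a), the energies of any two particles differ by $\tO(\delta)$. Hence $Nw_n^i-1=\tO(\alpha\delta)=\tO(\omega)$, which implies \eqref{H3}. The induction is complete.

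\medskip
\emph{Step 6: the sharper radius bound.} For $n\ge n_0-2L$ we have $q_n\ge q_-/2$. By Lemma \ref{lem:step}(2) and \eqref{qrec},
\[
|q_{n+1}-q_{n+1}^*|\le(1-\kappa)|q_n-q_n^*|+\tO(\delta).
\]
After $L$ steps, this gives $q_n-q_n^*=\tO(\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
We keep the notation of the previous proof, with $\hat n=n-L$. Write $\Cov$ for the empirical covariance over the particles. With overwhelming probability, $|g\cdot z_l^i|\le\ell\delta$ and $g\cdot\bar z_l=\tO(\delta^{3/2})$ for all $i$ and $\hat n\le l<n$.

Since $g\cdot x=0$, equation \eqref{Vexp} gives $g\cdot Y_n^i=g\cdot(Z^i-\bar Z)+\tO(\delta^{3/2})$. Also,
\[
Nw_n^i-1=-\alpha\Big(\EE(V_n^i)-\frac1N\sum_j\EE(V_n^j)\Big)+\tO(\omega^2).
\]
Therefore
\begin{equation}\label{gD}
g\cdot D_n=-\alpha\,\Cov\big(\EE(V_n),g\cdot Z\big)+\tO(\omega^2\delta).
\end{equation}

The linear term in \eqref{energy} is as large as the fluctuations of $\EE(y^i)$. We show that it is nearly uncorrelated with $g\cdot Z^i$. Fix $k,l\in[\hat n,n)$. Given $\FF_{\max\{k,l\}}$, the vectors $\mathsf e_k^i\,(g\cdot z_l^i)$ are independent over $i$. The average of their conditional means is
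\[
0\quad(l>k),\qquad \frac{(0,\,0,\,g\cdot\bar z_l)}{d-1}\quad(l<k),\qquad \frac{(g\cdot X_k,\,g\cdot m_k,\,0)}{d-1}\quad(l=k).
\]
By \eqref{mk}, \eqref{Dbound} and $g\cdot x=0$, each of these is $\tO(\delta^2N^{-1/2})$. Truncating both factors at $2\ell\delta$ and applying Hoeffding's inequality, we get
\[
\Cov(\mathsf e_k,g\cdot z_l)=\tO(\delta^2N^{-1/2}).
\]
The family $b_{\hat n}$ is $\FF_{\hat n}$-measurable, so $\Cov(b_{\hat n},g\cdot z_l)$ obeys the same bound. Now take the covariance of \eqref{brec} with $g\cdot z_l$ and iterate, using Lemma \ref{lem:step}(4). This gives $\Cov(b_k,g\cdot z_l)=\tO(\delta\delta_1)$ for all $k$. By \eqref{energy},
\begin{equation}\label{cov1}
\Cov\big(\EE(V_n),g\cdot Z\big)=\Cov\big(\EE(y),g\cdot Z\big)+\tO(\delta\delta_1).
\end{equation}

For fixed $(\beta,\psi)$ and given $\FF_{\hat n}$, the pairs $(\EE(y^i),g\cdot Z^i)$ are independent and identically distributed. After centering, both entries are sub-Gaussian at scale $C\delta$. Gaussian integration by parts gives their covariance. Bernstein's inequality and the net of Step 1 then give, uniformly in $(\beta,\psi)$,
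\begin{equation}\label{cov2}
\Cov\big(\EE(y),g\cdot Z\big)=\frac{|\psi|^2}{d-1}\,g\cdot\Ex_z\nabla\EE(\beta x+|\psi|z)+\tO(\delta^2N^{-1/2}).
\end{equation}

For $\hat n\le k<n$, the pair $(q_k,c_k)$ is within $\tO(\delta)$ of $(q_n^*,c_n)$. Summing geometric series and using Lemma \ref{lem:step}(3), we find
\[
\beta=1+\tO(\delta),\qquad |\psi|^2=1-q_n^*+\tO(\delta).
\]
Since $\alpha/d=K^2/T$, the first assertion follows from \eqref{gD}--\eqref{cov2}. The second follows from \eqref{Vexp} and (a).
\end{proof}

\subsection{Proofs of the lemmas on the landscape}

\begin{proof}[Proof of Lemma \ref{lem:nu}]
We omit $q$ and $r$ from the notation. The function
\[
\chi^2\mathsf m'(\chi)=-1+\xi''\chi^2+\gamma\Big(\frac{\xi'\chi}{r+\xi'\chi}\Big)^2
\]
increases from $-1$ to $\infty$. So $\mathsf m$ has a unique minimizer $\chi_*$, and $1-\gamma\le\xi''\chi_*^2\le1$. Hence $\mu_*$ is continuous. Its bounds follow from $(1-\gamma)/\chi+\xi''\chi\le\mathsf m\le1/\chi+\xi''\chi$. Differentiating at the minimizer gives
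\begin{equation}\label{lipmu}
0\le\partial_r\mu_*\le\frac{\gamma\,\xi''}{(1-\gamma)\,\xi'}.
\end{equation}

Let $-\mu_e$ be the left edge of $\nu$, and let $\chi(\mu)=\int(\lambda+\mu)^{-1}d\nu$ for $\mu>\mu_e$. By the definition of the $R$-transform, $\mathsf m(\chi(\mu))=\mu$ for large $\mu$, and then for all $\mu>\mu_e$ by analyticity. Thus $\mu_e\ge\mu_*$. Since $\chi(\mu)$ is decreasing, also $\chi(\mu)<\chi_*$. If $\mu_e>\mu_*$, the inverse of $\mathsf m|_{(0,\chi_*)}$ would continue $\chi$ analytically across $\mu_e$ with real values. This contradicts Stieltjes inversion and proves part 1.

Evaluate the inequality in part 2 at $\chi=\chi(\mu)$. Both sides have derivative $\chi(\mu)$ in $\mu$, and both are $\log\mu+o(1)$ at infinity. So they are equal. For fixed $\chi<\chi_*$, the right side is therefore the tangent line to the left side at $\mu=\mathsf m(\chi)$. The left side is concave in $\mu$, which proves part 2.

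For part 3, choose $\gamma'\in(\gamma,1)$ with $r_{\gamma'}(1)=0$, and let $q'$ be the first zero of $r_{\gamma'}$. If $q'=0$, then $\xi_0=0$ and $r_\gamma\equiv0$. If $0<q'\le q_1$, the explicit formula shows that $r_\gamma$ vanishes before $q'$.

If $q'>q_1$, suppose that $r_\gamma>0$ on $[0,q')$. The difference $D=r_{\gamma'}-r_\gamma$ is positive at $q_1$ and just to its right. Since $\mu_*$ is nonincreasing in $\gamma$, \eqref{lipmu} gives $D'\ge-CD$ from there on, as long as $D>0$. Hence $D(q')>0$, contradicting $r_{\gamma'}(q')=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:land}]
For each $p$, the tensor $(G_a^{(p)})_a$ defines a $(p+1)$-linear form. By a union bound over nets of the $p+1$ unit spheres, its operator norm is at most $C\sqrt d$ with probability $1-e^{-\kappa d}$. This gives part 1. We work on this event below.

For part 2, write $F(x)=\delta\,\mathsf G\phi(x)$, where $\mathsf G$ is a standard Gaussian matrix with $M$ rows and $\phi(x)\cdot\phi(x')=\xi(x\cdot x')$. Fix $x=\sqrt q\,u$, and put
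\[
\eta=\phi(x+\sqrt{1-q}\,z)-\phi(x),\qquad \Sigma=\Ex_z[\eta\eta^T].
\]
The cutoff matters only when $|z|>2$. Thus, up to an exponentially small error,
\[
f_q(u)=\frac12|F(x)|^2+F(x)\cdot\delta\,\mathsf G\,\Ex_z\eta+\frac12\|\delta\,\mathsf G\Sigma^{1/2}\|_{\rm F}^2 .
\]
We have $\operatorname{tr}\Sigma=\xi(1)-\xi(q)+o(1)$. For an independent copy $\eta'$, the product $\eta\cdot\eta'$ is an alternating sum of four values of $\xi$, at arguments equal to $q+O(\delta)$ in every $L^j$. Hence $\|\Sigma\|_{\rm F}^2=\Ex(\eta\cdot\eta')^2\le C\delta^2$, and $|\Ex_z\eta|^2\le\|\Sigma\|\le C\delta$.

It follows that $|\delta\,\mathsf G\,\Ex_z\eta|$ and $\|\delta\,\mathsf G\Sigma^{1/2}\|_{\rm F}$ are $C\delta^{3/2}$-Lipschitz functions of $\mathsf G$. Their mean squares are $o(1)$ and $\gamma(\xi(1)-\xi(q))+o(1)$. A fixed deviation has probability at most $e^{-\kappa d^{3/2}}$. The function in part 2 is $C$-Lipschitz in $(q,u)$, so a net of $e^{Cd}$ points gives uniform convergence. Its derivatives up to order three, in $q$ and along great circles, are bounded. One-dimensional interpolation then gives convergence of the first and second derivatives.

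For part 3, fix $(x,y,r)$. Differentiating the covariance shows that
\[
\mathsf M(x,y,r)\overset{\rm law}=\sqrt{\xi''(q)}\,\mathsf W+\frac{\xi'(q)}r\,\mathsf Z^T\mathsf Z .
\]
Here $\mathsf W$ is a GOE matrix of size $d-1$ with off-diagonal variance $1/d$, and $\mathsf Z$ is an independent $M\times(d-1)$ matrix with independent $N(0,1/d)$ entries. By the Wigner and Marchenko-Pastur laws and asymptotic freeness \cite[Chapters 2 and 5]{AGZ}, the spectral distribution converges in probability to $\nu_{q,r}$. The convergence is uniform for $(q,r)$ in compact sets.

Let $\varphi$ be $1$-Lipschitz. By the Hoffman-Wielandt inequality, $\frac1d\operatorname{tr}\varphi(\mathsf M)$ is a $C/d$-Lipschitz function of the underlying standard Gaussians on the set $\{\|\mathsf Z\|\le C\}$. Extend it with the same constant and apply Gaussian concentration. A fixed deviation, together with the event of part 1, then has probability at most $e^{-\kappa d^2}$.

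On that event the matrix, extended by zero on $x$, is bounded and Lipschitz in $(x,y,r)$ in operator norm. A net of $e^{Cd}$ points and finitely many test functions give uniformity. The same argument applies to $DF\,P(x)\,DF^T$, which has the law of $\xi'(q)\mathsf Z\mathsf Z^T$.
\end{proof}

\section{Conclusions}

With a fixed time step and geometric cooling, KV-CBO performs a graduated optimization inside the ball. It needs no well-prepared initial law, and about $\sqrt d$ particles suffice. On random polynomial systems it matches the residual of the two-phase algorithm of \cite{MS1} from a nearly linear number of cost values, and below $\galg$ it stops next to an exact solution.

Two questions remain open here. One is the dependence of $K_0$ on the tolerance. The other concerns planted problems such as phase retrieval, where the signal may appear as a single unstable direction that $\theta$-local minimality does not detect.

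\end{document}
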